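# Algorithm or Analysis? Exact Rates for Mirror Descent with Bandit Gradient Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Prashanth, György and Szepesvári showed that the bias and variance of the usual bandit gradient estimates cannot certify the root-$n$ rate for smooth convex optimization. They left open whether the algorithms are slow or only their analyses. We answer this for mirror descent with predetermined parameters. In every fixed dimension $d\ge2$, the worst-case error on smooth convex functions is $\Omega(n^{-1/3})$, for every estimator of the usual form and every schedule. With $\beta\ge3$ bounded derivatives, the best rate is exactly $n^{-\beta/(2\beta+2)}$, which improves on the known $n^{-(\beta-1)/(2\beta)}$. The improvement is possible only if the mean of the estimate is a gradient field. On separable functions, which include the hard instances of the oracle bound, SPSA attains the root-$n$ rate up to logarithms.

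## 1 Introduction

We study the problem

$$\min_{x\in\mathcal K} f(x),$$

where $f$ is smooth and convex and is observed only through noisy values. This is stochastic *bandit convex optimization* (BCO). The standard method forms a gradient estimate from one or two values taken at distance about $\delta$ from the current point, and passes it to mirror descent.

Hu et al. (2016) replaced the estimate by an oracle with bias $O(\delta^p)$ and variance $O(\delta^{-2})$, and proved that the minimax error is then of order $n^{-p/(2p+2)}$. The estimators they consider have $p\le2$, so this gives $n^{-1/3}$ at best, whereas other methods reach $\tilde O(n^{-1/2})$. However, their worst-case oracle chooses its bias adversarially. As they point out, a proof using finer properties of the actual estimators might give a better rate for the same algorithm.

We determine how much such a proof can gain.

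- For smooth convex functions and $d\ge2$, it cannot beat $n^{-1/3}$.
- For functions with three bounded derivatives, it can reach $n^{-3/8}$ and no more. For $\beta$ derivatives the limit is $n^{-\beta/(2\beta+2)}$. Estimators with the same orders of bias and variance can have different rates, according to whether their mean has a curl.
- For separable functions, and hence for $d=1$, it can reach $\tilde O(n^{-1/2})$.

Section 2 describes the setting and Section 3 states the bounds. Sections 4 and 5 apply them to stochastic and online BCO, and Section 6 reviews earlier work. The proofs occupy Sections 7–9, and Section 10 concludes.

## 2 Problem Setup

*Notation:* The norm is Euclidean, $t_+=\max\{t,0\}$, and $x_v=\langle x,v\rangle$ for a vector $v$. The positive constants $c,C$ may depend on the dimension, the smoothness order, the noise level, the estimator and the regularizer. They never depend on $n$, $f$ or the schedule.

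Let $\mathcal K=[-1,1]^d$ and $f^*=\min_{\mathcal K}f$. For an integer $\beta\ge2$, let $\mathcal F_\beta$ be the set of convex $f\in C^\beta(\mathbb R^d)$ with

$$|f(0)|\le1,\qquad \|\nabla f(0)\|\le1,\qquad \sup_x\|\nabla^jf(x)\|\le1\quad(2\le j\le\beta).$$

The function may be evaluated anywhere in $\mathbb R^d$. Each evaluation carries independent $\mathsf N(0,\sigma^2)$ noise, with $\sigma>0$.

Given $x\in\mathcal K$ and $\delta\in(0,1]$, an estimator draws a fresh pair $(U,V)$ of random vectors from a fixed law. With $Z^\pm$ the noisy values at $x\pm\delta U$, it returns

$$G=\frac{Z^+}{\delta}V\quad\text{(one-point)}\qquad\text{or}\qquad G=\frac{Z^+-Z^-}{2\delta}V\quad\text{(two-point)}.$$

The following assumption is in force throughout.

**Assumption 1.** The pairs $(U,V)$ and $(-U,-V)$ have the same law, $\mathbb E[VU^\top]=I$, and $\mathbb E[(1+\|V\|^4)e^{c\|U\|}]<\infty$ for some $c>0$.

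For two-point estimators the symmetry is no restriction, since changing both signs preserves the law of $G$. In both cases

$$G=(A+\xi)V/\delta,\qquad |A|\le C(1+\|U\|^2),\tag{1}$$

where $A$ is a function of $(x,\delta,U)$ and $\xi$ is a nondegenerate centered Gaussian independent of $(U,V)$. The mean of $G$ is

$$g_f(x,\delta)=\delta^{-1}\mathbb E[f(x+\delta U)V]=\delta^{-1}\mathbb E[(f(x+\delta U)-f(x))V].$$

Put $M_j(v)=\mathbb E[U_v^jV]$. Then $M_1(v)=v$, and $M_j\equiv0$ for even $j$.

**Definition 1 (order).** The *order* of the estimator is the least $m\ge2$ with $M_{m+1}\not\equiv0$.

The order is even, and $g_f=\nabla f$ for polynomials of degree at most $m$. It is finite, since otherwise the bounded analytic function $v\mapsto\mathbb E[V\sin U_v]$ would equal $v$.

**Definition 2 (conservative estimator).** The estimator is *conservative* if $M_j(v)$ is a multiple of $v$ for all $j$ and $v$.

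The next result, proved in Section 9, explains the name.

**Proposition 1.** *Let $d\ge2$ and let the estimator be conservative.*

*(a) If $\varphi$ is smooth and $\varphi,\nabla\varphi$ grow at most polynomially, then $\mathbb E[\partial_v\varphi(U)V_e]=\mathbb E[\partial_e\varphi(U)V_v]$ for all vectors $e,v$.*

*(b) If $U$ is bounded, $m\ge\beta$ and $f\in\mathcal F_\beta$, then $g_f(\cdot,\delta)=\nabla\tilde f$ for a function $\tilde f$ with $\|\nabla^j(\tilde f-f)\|\le C\delta^{\beta-j}$ on $\mathbb R^d$, for $j=0,1,2$.*

The function $\tilde f$ need not be convex, so (b) does not give a type-II oracle in the sense of Hu et al.

## 3 Main Results

Let the regularizer $\mathcal R$ be continuously differentiable near $\mathcal K$ and $\alpha$-strongly convex on $\mathcal K$, with Bregman divergence $D_{\mathcal R}$. We call $\mathcal R=\frac12\|\cdot\|^2$ Euclidean.

> **Algorithm 1 (Mirror descent).** The input is a *schedule*: deterministic numbers $\eta_t\ge0$ and $\delta_t\in(0,1]$, and weights $\omega_t\ge0$ summing to one. All may depend on $n$.
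>
> 1. Set $X_1=0$.
> 2. For $t=1,\dots,n$, form the estimate $G_t$ at $(X_t,\delta_t)$ and set $X_{t+1}=\arg\min_{x\in\mathcal K}\{\eta_t\langle G_t,x\rangle+D_{\mathcal R}(x,X_t)\}$.
> 3. Return $\hat X_n=\sum_{t=1}^n\omega_tX_t$.

For a given estimator and regularizer, the best guarantee that any analysis can prove is

$$\Delta_n^*=\inf_{\text{schedules}}\ \sup_{f\in\mathcal F_\beta}\ \mathbb E f(\hat X_n)-f^*.$$

**Theorem 1 (Upper bound).** *Let $d\ge2$ and let $\mathcal R$ be Euclidean. Take a conservative two-point estimator of order $m\ge\beta$, with $U,V$ bounded and $\mathbb E[VV^\top]$ a multiple of $I$. Set*

$$\delta_t=\delta=n^{-1/(2\beta+2)},\qquad\eta_t=\delta^{\beta+2},\qquad N=\lfloor\delta^{-2\beta}\rfloor,\qquad J=\lfloor n/N\rfloor-1,$$

*and let $\hat X_n$ be the average of $X_{JN+1},\dots,X_{JN+N}$. Then for every $f\in\mathcal F_\beta$,*

$$\mathbb Ef(\hat X_n)-f^*\le Cn^{-\beta/(2\beta+2)}.$$

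The gradient bias here can be of order $\delta^{\beta-1}$, much larger than the final error $\delta^\beta$. It does no harm because it is the gradient of a function of size $\delta^\beta$. The observation noise makes the iterates behave like a diffusion at temperature $\delta^\beta$, and such a diffusion crosses barriers of that height.

**Theorem 2 (Lower bound).** *Let $d\ge2$, and take any one-point or two-point estimator, of order $m$. Suppose that $\mathbb P(V_1\cdots V_d\ne0)>0$ or that $\mathcal R$ is Euclidean. Define*

$$p=\begin{cases}\min\{m,\beta\}&\text{if the estimator is conservative,}\\ \min\{m,\max\{2,\beta-1\}\}&\text{otherwise.}\end{cases}$$

*For every large $n$ there is an $f\in\mathcal F_\beta$ such that, for all schedules,*

$$\mathbb Ef(\hat X_n)-f^*\ge cn^{-p/(2p+2)}.$$

**Corollary 1.** *Let $d\ge2$ and $\beta\ge3$, and let $\mathcal R$ be Euclidean. For every two-point estimator with $U,V$ bounded and $\mathbb E[VV^\top]$ a multiple of $I$,*

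$$\Delta_n^*=\Theta\big(n^{-p/(2p+2)}\big).$$

*If $p\le\beta-1$, the same holds under Assumption 1 alone.*

**Proof.** If $p=\beta$, apply Theorem 1. If $p\le\beta-1$, then $p\le m$ and Taylor's theorem give $\|g_f-\nabla f\|\le C\delta^p$, while (1) bounds the variance by $C\delta^{-2}$. Under these two bounds, Theorem 1 of Hu et al. (2016) supplies a schedule with error $O(n^{-p/(2p+2)})$. Theorem 2 gives the matching lower bound. ∎

**Remark 1.** The hard function does not depend on the schedule. Theorem 2 therefore also covers random schedules that are independent of the perturbations and the noise.

**Remark 2.** The proof of Theorem 1 needs the noise to be present, and its constant is not uniform as $\sigma\to0$. If $\sigma$ is small, one can add Gaussian noise to the observations.

## 4 Applications to Stochastic BCO

### 4.1 Estimating the Gradient

Most common estimators have the form $U=\rho\Theta$, $V=K(\rho)\Theta$, with a scalar $\rho$ independent of a direction $\Theta$. Then $M_j(v)=\mathbb E[\rho^jK(\rho)]\,\mathbb E[\Theta_v^j\Theta]$.

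**The direction decides whether the estimator is conservative.** If $\Theta$ is uniform on the sphere of radius $\sqrt d$, it is conservative by rotation invariance. If $\Theta$ is uniform on $\{\pm1\}^d$, it is not. Indeed, $M_{m+1}$ is then a nonzero multiple of the gradient of $v\mapsto\mathbb E\Theta_v^{m+2}$. This function is not radial: it equals $1$ at $(1,0,\dots,0)$ and $2^{m/2}$ at $(1,1,0,\dots,0)/\sqrt2$.

**The kernel $K$ decides the order.** If $\rho K(\rho)\ge0$, then $m=2$. This covers SPSA (Spall, 1992), spherical smoothing (Flaxman et al., 2005), the random-directions scheme RDSA, and Gaussian smoothing. The kernels of Polyak and Tsybakov (1990) are polynomials with $\rho$ uniform on $[-1,1]$, $\mathbb E[\rho K(\rho)]=1$, and $\mathbb E[\rho^jK(\rho)]=0$ for odd $3\le j\le\beta$. They have $m\ge\beta$. For $\beta=3$ one can take $K(\rho)=\frac{15}4\rho(5-7\rho^2)$.

### 4.2 Achievable Results for Stochastic BCO

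| Two-point estimator | $\mathcal F_2$ | $\mathcal F_3$ | $\mathcal F_\beta$, $\beta\ge3$ |
|---|---|---|---|
| Spherical or Gaussian smoothing | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| SPSA | $\Omega(n^{-1/3})$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Kernel, sign directions | $\Omega(n^{-1/3})$ | $n^{-1/3}$ | $n^{-(\beta-1)/(2\beta)}$ |
| Kernel, spherical directions | $n^{-1/3}$ | $n^{-3/8}$ | $n^{-\beta/(2\beta+2)}$ |

*Table 1: The order of $\Delta_n^*$ for $d\ge2$ and Euclidean $\mathcal R$. Entries without $\Omega$ are exact. The upper bound in the top left entry is the type-II bound of Hu et al.*

The last two rows both have bias $O(\delta^{\beta-1})$ and variance $O(\delta^{-2})$. No argument based on these two bounds alone could therefore prove Theorem 1.

The functions in the lower bound of Hu et al. are separable. On such functions the actual algorithm is much faster than that bound suggests.

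**Theorem 3.** *Let $d\ge1$, let $\mathcal R$ be Euclidean, and let $U=V$ be uniform on $\{\pm1\}^d$. With $\rho=(\log n)/n$, set $\delta_t=(1-\rho)^{t-1}$ and $\eta_t=(2-\rho)\sqrt\rho\,\delta_t^2$. Then for $n\ge2$ and every $f\in\mathcal F_2$ of the form $f(x)=\sum_if_i(x_i)$,*

$$\mathbb Ef(X_n)-f^*\le C(\log n)^{3/2}n^{-1/2}.$$

In particular, the condition $d\ge2$ in Theorem 2 is necessary.

## 5 Applications to Online BCO

In online BCO the learner plays $X_t+\delta_tU_t$ and observes the loss $f_t$ there. Take $f$ from Theorem 2 with $\beta=2$, and let $f_t=f+\xi_t$, where the $\xi_t$ are independent Gaussian constants. These constants cancel in the regret, and $\mathbb Ef(X_t+\delta_tU_t)\ge\mathbb Ef(X_t)$ by Jensen's inequality. Applying Theorem 2 to each iterate gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 2, Algorithm 1 with any one-point estimator and any schedule has expected regret $\Omega(n^{2/3})$ against an i.i.d. sequence of convex, $1$-smooth losses.*

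## 6 Related Work

The closest work is Hu et al. (2016). Their lower bound covers all algorithms but lets an adversary design the oracle. Theorem 2 covers their algorithm with the actual estimators.

Bach and Perchet (2016) studied the kernel estimator with spherical directions and showed that its mean is the gradient of a function within $O(\delta^\beta)$ of $f$. They used this when that function is convex, namely for $\beta=2$ or strongly convex $f$. For general convex $f$ and $\beta\ge3$ they obtained $n^{-(\beta-1)/(2\beta)}$. The recent finite-difference bounds of Loginov et al. (2026) have the same exponent. Theorem 1 improves it without changing the estimator or the update.

Rajaraman and Han (2026) proved lower bounds for all algorithms by hiding the minimizer in a narrow tube. Building on this, Loginov et al. (2026) showed that accuracy $\varepsilon$ on $\beta$-smooth convex functions requires $\Omega(\min\{d^{5/2}\varepsilon^{-2},d^2\varepsilon^{-2(\beta+1)/\beta}\})$ queries. The exponent $\beta/(2\beta+2)$ thus already appears there, and the first of our three constructions is a tube of the same kind. In their bound this exponent applies only while $n$ is polynomial in $d$. Some such restriction is unavoidable, because other algorithms attain $\tilde O(n^{-1/2})$ in fixed dimension (Agarwal et al., 2013; Lattimore and György, 2023). Our results describe mirror descent as $n\to\infty$ with $d$ fixed. They do not improve the minimax rate over all algorithms, and they do not track the dependence on $d$.

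Several of our tools are borrowed. Belloni et al. (2015) and Zhang et al. (2017) used noise to overcome uniformly small nonconvex perturbations. Combining local coupling errors through relative entropy follows the idea of shifted composition (Altschuler and Chewi, 2024). The potential in Lemma 3 adapts the barrier method of Krylov and Safonov (1980). Geometric shrinking of the smoothing radius appears in graduated optimization (Hazan et al., 2016), and Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019).

## 7 Proof of the Upper Bounds

Since $f-f^*\le C$ on $\mathcal K$, we may assume that $n$ is large. With the Euclidean regularizer the update is $X_{t+1}=\Pi(X_t-\eta_tG_t)$, where $\Pi$ clips each coordinate to $[-1,1]$.

### 7.1 Proof of Theorem 1

Put $\epsilon=\delta^\beta$. Then

$$\eta=\epsilon\delta^2,\qquad n=(\epsilon\delta)^{-2},\qquad N=\lfloor\epsilon^{-2}\rfloor,\qquad\tau:=N/n=\Theta(\delta^2).$$

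Let $\tilde f$ be given by Proposition 1(b), so that $\|\nabla^j(\tilde f-f)\|\le C\epsilon\delta^{-j}$ for $j\le2$. The map $x\mapsto x-\eta\nabla f(x)$ is nonexpansive. Hence $\Lambda(x)=x-\eta\nabla\tilde f(x)$ is $(1+C/N)$-Lipschitz on $\mathbb R^d$.

For a two-point estimator with bounded $U$, we have $|A|\le C\delta$ in (1). Therefore

$$X_{t+1}=\Pi\big(\Lambda(X_t)+\eta H_t+n^{-1/2}\zeta_t\big),\tag{2}$$

where $H_t$ is a bounded martingale difference and $\zeta_t=-\xi_tV_t$. The $\zeta_t$ are i.i.d. and centered, with exponential moments and covariance $\varsigma^2I$ for some $\varsigma>0$.

We compare (2) with the diffusion

$$dY=-\epsilon^{-1}\nabla\tilde f(Y)\,ds+\varsigma\,dB,$$

normally reflected at the boundary of $\mathcal K$. One step corresponds to time $1/n$. The semigroup $P_s$ of $Y$ is reversible for the measure $\pi\propto e^{-\tilde f/T}$ on $\mathcal K$, where $T=\varsigma^2\epsilon/2$.

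**Lemma 1.** *Start the recursion (2) and the diffusion at the same point. They can be coupled so that the state after $N$ steps and $Y(\tau)$ have mean squared distance at most $C\delta^4$.*

**Proof.** Index the steps from $0$. Let $X'$ follow (2) with the same $\zeta_k$ but without $H_k$. Since $\Pi$ is nonexpansive and $H_k$ is conditionally centered,

$$\mathbb E\|X_{k+1}-X'_{k+1}\|^2\le(1+C/N)\,\mathbb E\|X_k-X'_k\|^2+C\eta^2.$$

Thus $\mathbb E\|X_N-X'_N\|^2\le CN\eta^2\le C\delta^4$.

Next we use the theorem of Zaitsev (1998). The first $N$ partial sums of i.i.d. centered vectors with an exponential moment can be coupled with a Brownian motion of the same covariance so that the maximal discrepancy $M$ satisfies $\mathbb Ee^{cM}\le CN^C$. After rescaling, the errors

$$E_k=n^{-1/2}\sum_{j<k}\zeta_j-\varsigma B(k/n)$$

satisfy $\mathbb E\max_{k\le N}\|E_k\|^2\le C(\log n)^2/n$. Drive $Y$ by this $B$, and write $Y_k=Y(k/n)$.

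Let $\omega$ be the largest oscillation of $Y$ over an interval $[k/n,(k+1)/n]$ with $k<N$. Reflection in an interval does not increase the oscillation of a coordinate, so $\mathbb E\omega^2\le C(\log n)/n$. Hence $\theta=\omega+\max_{k\le N}\|E_k\|$ satisfies $\mathbb E\theta^2\le C(\log n)^2/n$.

The rest of the argument is pathwise. Put $D_k=X'_k-Y_k-E_k$, and let $r_k$ be its distance to the box $[-\theta,\theta]^d$. Without the boundary terms of step $k$, the vector $D_{k+1}$ would be

$$\hat D=D_k-\eta\big(\nabla\tilde f(X'_k)-\nabla\tilde f(Y_k)\big)+O(\eta\omega).$$

Suppose $D_{k+1,i}>\theta$. Then $X'_{k+1,i}-Y_{k+1,i}>\omega$, so $X'_{k+1,i}>-1$ and $Y_{k+1,i}<1-\omega$. During this step the boundary therefore pushed neither $X'_i$ up nor $Y_i$ down, and $D_{k+1,i}\le\hat D_i$. The case $D_{k+1,i}<-\theta$ is symmetric. It follows that $r_{k+1}$ is at most the distance from $\hat D$ to the box.

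Let $q$ be the point of the box nearest to $D_k$, and put $z=Y_k+E_k+q$. Then $D_k-q=X'_k-z$ and $\|z-Y_k\|\le C\theta$. Since $\|\nabla^2\tilde f\|\le C$,

$$r_{k+1}\le\|\hat D-q\|\le\|\Lambda(X'_k)-\Lambda(z)\|+C\eta\theta\le(1+C/N)r_k+C\eta\theta.$$

As $r_0=0$, we get $\|X'_N-Y_N\|\le C(1+N\eta)\theta\le C\theta\delta^2/\epsilon$. The mean square of this bound is at most $C\delta^6(\log n)^2\le C\delta^4$. ∎

We also need two estimates for the diffusion, which are proved in Appendix A. Let $\psi=(f-f^*)/(4T)$.

**Lemma 2.** *(a) With $\lambda=C/\delta^2$, we have $\mathrm{KL}(P_\tau(x,\cdot)\,\|\,P_\tau(y,\cdot))\le\lambda\|x-y\|^2$ for all $x,y\in\mathcal K$.*

*(b) For $s\ge1/2$, we have $\sup_{\mathcal K}P_se^\psi\le C$.*

Define

$$\Psi_j=\log P_{j\tau}e^\psi,\qquad\hat\Psi_j(x)=\min_{y\in\mathcal K}\{\Psi_j(y)+\lambda\|x-y\|^2\}.$$

The entropy inequality $\int\varphi\,d\mu\le\log\int e^\varphi d\nu+\mathrm{KL}(\mu\|\nu)$ and Lemma 2(a) give $P_\tau\Psi_{j-1}\le\hat\Psi_j$. Take $y=Y(\tau)$ in the definition of $\hat\Psi_{j-1}$, under the coupling of Lemma 1. This gives

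$$\mathbb E[\hat\Psi_{j-1}(X_{t+N})\mid X_t=x]\le P_\tau\Psi_{j-1}(x)+C\lambda\delta^4\le\hat\Psi_j(x)+C\delta^2.$$

We have $J\le C/\delta^2$ and $J\tau\ge1/2$. Iterating over $J$ blocks and using Lemma 2(b),

$$\mathbb E\hat\Psi_0(X_{JN+1})\le\Psi_J(0)+CJ\delta^2\le C.\tag{3}$$

It remains to treat the last block. Condition on $X_{JN+1}=x$, let $y$ attain the minimum in $\hat\Psi_0(x)$, and put $a_t=\mathbb E\|X_t-y\|^2$. In the usual expansion of $\|X_{t+1}-y\|^2$, the second moment contributes at most $C\eta^2/\delta^2=C/n$. The bias contributes at most $C\eta(\epsilon/\delta)\sqrt{a_t}\le a_t/N+C/n$. By convexity of $f$,

$$a_{t+1}+2\eta\,\mathbb E[f(X_t)-f^*]\le(1+1/N)a_t+2\eta(f(y)-f^*)+C/n.$$

Sum over the block with weights $(1+1/N)^{-(t-JN)}\in[1/e,1]$, and divide by $N\eta=\Theta(\delta^2/\epsilon)$. Jensen's inequality gives

$$\mathbb E[f(\hat X_n)-f^*\mid X_{JN+1}=x]\le C\Big(f(y)-f^*+\frac{\epsilon}{\delta^2}\|x-y\|^2+\epsilon\Big)\le C\epsilon\big(1+\hat\Psi_0(x)\big).$$

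Together with (3), this proves the theorem. ∎

### 7.2 Proof of Theorem 3

Fix a coordinate and drop its index, so that $f$ is univariate and $f^*=\min_{[-1,1]}f$. Let $\mathbb E_t$ denote expectation given the past. Separability and convexity give

$$f'(X_t-\delta_t)\le\mathbb E_tG_t=\frac{f(X_t+\delta_t)-f(X_t-\delta_t)}{2\delta_t}\le f'(X_t+\delta_t),$$

and (1) gives $\mathbb E_tG_t^2\le C/\delta_t^2$.

Put $\lambda_t=\delta_t^2/\sqrt\rho$ and $\kappa=2\rho-\rho^2$, so that $\eta_t=\kappa\lambda_t$ and $\lambda_{t+1}=(1-\kappa)\lambda_t$. Define

$$\Phi_t=\min_{|z|\le1}\Big\{f(z)-f^*+\frac{(|X_t-z|-\delta_t)_+^2}{2\lambda_t}\Big\}.$$

Then $\Phi_1=0$. Let $z$ attain the minimum at time $t$, and let $r=(|X_t-z|-\delta_t)_+$. By symmetry assume $X_t\ge z$. If $r>0$, optimality of $z$ gives $f'(z)\ge r/\lambda_t$, and $z<X_t-\delta_t$. So in all cases $r\,\mathbb E_tG_t\ge r^2/\lambda_t$.

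The quantity $r'=(|X_{t+1}-z|-\delta_{t+1})_+$ is at most $|r-\eta_tG_t|+\rho\delta_t$. Hence

$$\mathbb E_tr'^2\le(1+\kappa)\big[(1-2\kappa)r^2+C\rho\delta_t^2\big]+(1+1/\kappa)\rho^2\delta_t^2\le(1-\kappa)r^2+C\rho\delta_t^2.$$

Dividing by $2\lambda_{t+1}$ gives $\mathbb E_t\Phi_{t+1}\le\Phi_t+C\rho^{3/2}$, so $\mathbb E\Phi_n\le Cn\rho^{3/2}$. Since $f$ is $C$-Lipschitz on $[-1,1]$,

$$f(X_n)-f^*\le\Phi_n+C(\delta_n+\lambda_n)\le\Phi_n+C/n.$$

Summing over the coordinates completes the proof. ∎

## 8 Proof of the Lower Bounds

We place the minimizer at a vertex $a$ and apply the mirror descent inequality with a comparator $z$ near the *opposite* vertex. If the mean estimate gives almost no push away from $z$, the iterates cannot concentrate at $a$. We prove this first, and then construct functions with that property.

### 8.1 A criterion for all schedules

**Lemma 3.** *Under the hypotheses of Theorem 2 there are a vertex $a$ of $\mathcal K$ and constants $r,c>0$ with the following property. Let $n$ be large, $f\in\mathcal F_2$, and $z\in\mathcal K$ with $\|z+a\|\le r$. Suppose that*

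$$\Gamma(x,\delta):=\langle g_f(x,\delta),x-z\rangle\ge-\frac1{\delta\sqrt n}\tag{4}$$

*for all $\delta\in(0,1]$ and all $x\in\mathcal K$ with $\|x-z\|\ge r$. Then $\mathbb P(\|X_t-a\|>r)\ge c$ for every schedule and every $t\le n$.*

**Proof.** Write $s_t=\eta_t/\delta_t$ and $\gamma=n^{-1/2}$.

*Large steps.* If $\mathbb P(V_1\cdots V_d\neq0)>0$, choose $a$ so that with positive probability $a_iV_i>0$ for all $i$, and let $\mathcal S=\{0,-a\}$. Otherwise $\mathcal R$ is Euclidean. In that case take any vertex $a$, note that $\mathbb P(a_1V_1>0)>0$, and let $\mathcal S=\{0\}\cup\{x\in\mathcal K:x_1=-a_1\}$.

For any fixed $s_0>0$, a step with $s_t>s_0$ ends in $\mathcal S$ with conditional probability at least $c(s_0)>0$. Indeed, with probability bounded below, $\|U\|$ is bounded, the relevant $a_iV_i$ exceed a positive constant, and $\xi$ is so large that $\eta_ta_iG_{t,i}>2\max_{\mathcal K}\|\nabla\mathcal R\|$. The objective in the update is then strictly increasing in $a_ix_i$, so $X_{t+1,i}=-a_i$.

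*The potential.* On the compact set $\mathcal S$ we have $D_{\mathcal R}(-a,\cdot)<D_{\mathcal R}(-a,a)$. At $0$ this follows from the three-point identity, and elsewhere it is immediate. By uniform continuity there are $\rho,b,r>0$ such that, whenever $\|z+a\|\le r$, the function $\Phi=D_{\mathcal R}(z,\cdot)$ satisfies:

- $\Phi\le\rho-b$ on $\mathcal S$ and within distance $r$ of $z$;
- $\Phi\ge\rho$ within distance $r$ of $a$.

Fix $t_1\le n$, and define

$$v_t=\sum_{j=t}^{t_1-1}s_j^2,\qquad W_t=\rho+v_t-\Phi(X_t),\qquad F(w)=\frac2{b^2}\big[w_+^2-2(w-\tfrac b2)_+^2+(w-b)_+^2\big].$$

The function $F$ is nondecreasing and has a Lipschitz derivative. It equals $0$ for $w\le0$ and $1$ for $w\ge b$.

Let $s_0\le1$ be a small constant. Let $t_0$ be the last time $t\le t_1$ at which $t=1$, or $s_{t-1}>s_0$, or $v_t\ge b+\max_{\mathcal K}\Phi$. In each case $\mathbb P(W_{t_0}\ge b)\ge c$. Moreover, $v_{t_0}\le C$, and $s_t\le s_0$ for $t_0\le t<t_1$.

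*Small steps.* For these $t$ we claim that, with $C$ independent of $s_0$,

$$\mathbb E_tF(W_{t+1})\ge\big(1-C(s_t^2+\gamma^2)\big)F(W_t).\tag{5}$$

Write $s=s_t$ and $W=W_t$. The standard mirror descent inequality is

$$\Phi(X_{t+1})\le\Phi(X_t)-\eta_t\langle G_t,X_t-z\rangle+\frac{\eta_t^2\|G_t\|^2}{2\alpha}.$$

It gives $W_{t+1}\ge W+H$, where

$$H=s(A+\xi)\langle V,X_t-z\rangle-s^2\Big(1+\frac{(A+\xi)^2\|V\|^2}{2\alpha}\Big).$$

By Assumption 1, $\mathbb E_tH^2\le Cs^2$ and $\mathbb E_tH_+^3\le Cs^3$. If $\|X_t-z\|\ge r$, we also have

$$\mathbb E_tH\ge-\gamma s-Cs^2,\qquad\mathbb E_tH_+^2\ge cs^2.\tag{6}$$

The first bound follows from (4). For the second, $\mathbb E[VU^\top]=I$ implies that $\mathbb E[VV^\top;\|U\|\le L]$ is positive definite for some $L$. On the event $\|U\|\le L$ the variable $A$ is bounded, so $A+\xi>1$ and $A+\xi<-1$ each have conditional probability at least $c$. Hence the positive part of the first term of $H$ has $L^2$ norm at least $cs$. The second term has $L^2$ norm at most $Cs^2$, which is negligible for small $s_0$.

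Now consider four cases. In the last two, $\Phi(X_t)>\rho-b$, so $\|X_t-z\|>r$ and (6) applies.

- If $W\le0$, then (5) is trivial.
- If $W\ge b$, then $F'(W)=0$, so $\mathbb E_tF(W+H)\ge1-Cs^2$.
- If $b/4\le W<b$, then $F(W)\ge1/8$, and Taylor's theorem gives $\mathbb E_tF(W+H)\ge F(W)-C(\gamma s+s^2)$.
- If $0<W<b/4$, use $(W+H)_+^2\ge W^2+2WH+H_+^2$ and $(W+H-b/2)_+^2\le4H_+^3/b$. For small $s_0$ these give
$$\mathbb E_tF(W+H)\ge F(W)-CWs(\gamma+s)+cs^2\ge F(W)-CW^2(\gamma+s)^2,$$
and here $F(W)=2W^2/b^2$.

This proves (5). For small $s_0$ and large $n$, the factors in (5) are at least $1/2$. Multiplying them,

$$\mathbb EF(W_{t_1})\ge c\exp\big(-C(v_{t_0}+n\gamma^2)\big)\ge c.$$

Finally, $F(W_{t_1})>0$ forces $\Phi(X_{t_1})<\rho$, and hence $\|X_{t_1}-a\|>r$. ∎

### 8.2 Proof of Theorem 2

Fix $a$ and $r$ from Lemma 3. For a unit vector $e$ near $a/\sqrt d$, let $z$ be the other endpoint of the chord of $\mathcal K$ through $a$ parallel to $e$. Use the coordinates

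$$u=\langle a-x,e\rangle,\qquad x-z=\ell e+y,\quad y\perp e.$$

Call $e$ *admissible* if $a_ie_i>1/(2\sqrt d)$ for all $i$, $\|z+a\|<r/2$, and $\|y\|<1/2$ at $x=0$. The admissible vectors form an open neighborhood of $a/\sqrt d$ in the sphere.

For admissible $e$ and $x\in\mathcal K$, we have $u\ge c\|x-a\|$ and $\ell\ge-r/2$. In particular,

$$\|x-z\|\ge r\ \text{ and }\ \|y\|\le r/2\quad\Longrightarrow\quad\ell\ge r/2.\tag{7}$$

Set $w=n^{-1/(2p+2)}$ and $\epsilon=\kappa w^p$, where the small constant $\kappa$ is chosen last. Since $p\ge2$, we have $\epsilon\le\kappa w^2$. We will find an admissible $e$ and an $f\in\mathcal F_\beta$ such that, on $\mathcal K$,

$$f(x)-f(a)\ge\epsilon u,\qquad\text{and}\qquad\Gamma(x,\delta)\ge-C\epsilon w/\delta\ \text{ when }\|x-z\|\ge r,\tag{8}$$

with $C$ independent of $\kappa$.

This suffices. Since $\epsilon w=\kappa/\sqrt n$, Lemma 3 applies and gives $\mathbb Eu(X_t)\ge c$ for all $t$. As $u$ is affine, $\mathbb Ef(\hat X_n)-f^*\ge c\epsilon$.

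There is one construction for each possible value of $p$. Fix a smooth convex $S:\mathbb R\to\mathbb R$ with $S=0$ on $(-\infty,0]$ and $S'=1$ on $[1,\infty)$.

**Case 1: a conservative estimator, $p=\beta$.** We confine the slope toward $a$ to a tube of width $O(w)$. Take $e=a/\sqrt d$ and

$$f=\tfrac14\|y\|^2+h,\qquad h=\epsilon S\Big(u+2-\sqrt{1+\|y\|^2/w^2}\Big).$$

We have $0\le h\le\epsilon(|u|+1)$, and $\|\nabla^jh\|\le C\epsilon w^{-j}\le C\kappa$ for $1\le j\le\beta$. Also $\nabla^2h\succeq-\epsilon w^{-2}(I-ee^\top)$. Thus $f\in\mathcal F_\beta$ for small $\kappa$. The first part of (8) follows from

$$h\ge\epsilon S(u+1)-\frac{\epsilon\|y\|^2}{2w^2},\qquad S(u+1)=S(1)+u\quad(u\ge0).$$

Choose a unit vector $v\perp e$, and let $\varphi(x)=\int_{-\infty}^0h(x+tv)\,dt$. The integrand vanishes outside an interval of length $2w(|u|+2)$. Hence $\partial_v\varphi=h$ and $|\partial_e\varphi|\le2\epsilon w(|u|+2)$. By Proposition 1(a),

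$$|\langle g_h,e\rangle|=\delta^{-1}\big|\mathbb E[\partial_e\varphi(x+\delta U)V_v]\big|\le C\epsilon w/\delta.$$

The bounds on $h$ and $\nabla h$ give $\|g_h\|\le C\epsilon/\max\{w,\delta\}$, so $\|g_h\|^2\le C\epsilon^2/(w\delta)\le C\epsilon w/\delta$. The estimator is exact on quadratics, and therefore

$$\Gamma=\tfrac12\|y\|^2+\langle g_h,y\rangle+\ell\langle g_h,e\rangle\ge-\tfrac12\|g_h\|^2-C\epsilon w/\delta\ge-C\epsilon w/\delta.$$

**Case 2: a nonconservative estimator, $p=\max\{2,\beta-1\}$.** Here a term that depends only on $y$ produces a false slope along $e$.

For some odd $j$, the homogeneous polynomial map $v\mapsto\|v\|^2M_j(v)-\langle M_j(v),v\rangle v$ is not identically zero. It is then nonzero on a dense set of unit vectors. Taking such a $v$ nearly orthogonal to $a$, we find an admissible $e\perp v$ with $\mathbb E[U_v^jV_e]\ne0$.

Let $q_b(t)=\operatorname{sgn}(t)|t|^b$. The function $b\mapsto\mathbb E[q_b(U_v)V_e]$ is analytic on $(0,\infty)$ and nonzero at $j$. So it is nonzero at some $b\in(1,2)$. Replacing $v$ by $-v$ if necessary, the continuous function

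$$\phi(t)=\mathbb E[q_b(t+U_v)V_e]$$

satisfies $\phi(0)>0$.

Let $Q$ be smooth, zero near $0$, and equal to $q_b$ outside $[-1,1]$. Define

$$f=\tfrac14\|y\|^2+\epsilon u+h,\qquad h=\epsilon w\,Q(y_v/w).$$

For $2\le j\le\beta$ we have $\|\nabla^jh\|\le C\epsilon w^{1-j}\le C\kappa$. In addition, $h$ depends only on $y$, with $|h|\le C\kappa\|y\|^2$ and $\|\nabla h\|\le C\kappa\|y\|$. Hence $f\in\mathcal F_\beta$, and the first part of (8) holds.

Since $|Q'(t)|\le C|t|^{b-1}$ and $Q-q_b$ is bounded,

$$\|g_h\|\le C\epsilon\Big(\frac{\|y\|+\delta}{w}\Big)^{b-1},\qquad\langle g_h,e\rangle\ge\epsilon\Big(\frac\delta w\Big)^{b-1}\phi(y_v/\delta)-\frac{C\epsilon w}\delta.$$

We insert these bounds in

$$\Gamma=\tfrac12\|y\|^2+\langle g_h,y\rangle+\ell\big(\langle g_h,e\rangle-\epsilon\big).$$

Choose a small $\theta\le\min\{1,r/2\}$ with $\phi\ge\phi(0)/2$ on $[-\theta,\theta]$, and then a large $L$. If $\delta\ge Lw$ and $\|y\|\le\theta\delta$, then (7) gives

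$$\Gamma\ge\epsilon(\delta/w)^{b-1}\big(r\phi(0)/8-C\theta\big)\ge0.$$

Here $C$ does not depend on $\theta$ or $L$.

Otherwise $\delta\le Lw+\|y\|/\theta$, and for small $\kappa$,

$$\Gamma\ge\tfrac12\|y\|^2-C\epsilon\big(1+\|y\|^2/w^2\big)\ge\tfrac14\|y\|^2-C\epsilon.$$

If $\delta<Lw$, this is at least $-CL\epsilon w/\delta$. If $\delta\ge Lw$, then $\|y\|>\theta Lw$, and it is nonnegative for small $\kappa$. This proves (8).

**Case 3: any estimator, $p=m$.** Here the leading bias term produces the false slope.

There are an admissible $e$ and a unit $v\perp e$ for which $\mathbb E[U_v^{m+1}V_e]$ or $\mathbb E[U_eU_v^mV_e]$ is nonzero. To see this, suppose the first always vanishes. Then $M_{m+1}(v)=\lambda(v)v$ on an open cone of vectors nearly orthogonal to $a$. Differentiating in the direction $e$ gives $\lambda(v)=(m+1)\mathbb E[U_eU_v^mV_e]$. If this also always vanished, then $M_{m+1}\equiv0$, contrary to Definition 1.

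Accordingly, let $P(\zeta)=\pm\zeta_v^{m+1}$ or $P(\zeta)=\exp(\pm\zeta_e)\zeta_v^m$. Choose the sign so that the Taylor term $P_{m+1}$ of degree $m+1$ at $0$ satisfies $\mathbb E[P_{m+1}(U)V_e]>0$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ for $\|\zeta\|\le2$. Put $\zeta_\perp=\zeta-\zeta_ee$ and

$$f_0(\zeta)=\tfrac14\|\zeta_\perp\|^2+\mu_1S(\|\zeta\|^2-1)+\mu_2\chi(\zeta)P(\zeta),$$

where $\mu_1$ is small and $\mu_2$ is much smaller.

The function $f_0$ is convex. For $\|\zeta\|\ge2$, the middle term has Hessian $2\mu_1I$ and dominates the last term. For $\|\zeta\|\le2$, it suffices to check that $\frac14\|\zeta_\perp\|^2+\mu_2P$ is convex. This is clear for the first choice of $P$. For the second, $m$ is even, so the Hessian in $(\zeta_e,\zeta_v)$ has nonnegative diagonal. Its determinant is at least $c\mu_2\zeta_v^m-C\mu_2^2\zeta_v^{2m-2}\ge0$.

The derivatives of $f_0$ of each order $j\ge2$ are bounded, and the bound is at most $1$ for $j\le\beta$. On the unit ball,

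$$\tfrac18\|\zeta_\perp\|^2\le f_0\le\tfrac12\|\zeta_\perp\|^2,\qquad\|\nabla f_0\|\le\|\zeta_\perp\|.$$

So for a large constant $R\ge2\sqrt d$, the function

$$f(x)=R^2f_0\big((x-a)/R\big)+\epsilon u$$

belongs to $\mathcal F_\beta$ and satisfies the first part of (8).

Taylor's theorem gives, uniformly over $x\in\mathcal K$ and $\delta\le1$,

$$g_f=\nabla f+\delta^mR^{1-m}\big(q+O(1/R)\big),\qquad q=\mu_2\mathbb E[P_{m+1}(U)V],\quad q_e>0.$$

Convexity gives $\langle\nabla f(x),x-z\rangle\ge f(x)-f(z)\ge\frac18\|y\|^2-C\epsilon$.

Choose a small $\theta\le r/2$, and then $R$ large. If $\|y\|\le\theta$, then (7) gives $\langle q+O(1/R),x-z\rangle\ge rq_e/4$. If $\|y\|>\theta$, the term $\frac18\|y\|^2$ exceeds the contribution of the bias by at least $\theta^2/16$. In both cases

$$\Gamma\ge c\delta^m-C\epsilon.$$

For small $\kappa$ this is nonnegative when $\delta\ge w$, and it is at least $-C\epsilon w/\delta$ when $\delta<w$. This proves (8) and the theorem. ∎

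## 9 Gradient Estimation Proofs

**Proof of Proposition 1.** (a) Let $\mu(du)=\mathbb E[V;U\in du]$, a finite vector measure. By Assumption 1 its Fourier transform $\hat\mu$ is real analytic, and near $0$ it equals $\sum_ji^jM_j(v)/j!$. For a conservative estimator, $v_k\hat\mu_l(v)-v_l\hat\mu_k(v)$ therefore vanishes near $0$, and hence everywhere. Thus $\partial_k\mu_l=\partial_l\mu_k$ as distributions. This is the claim for compactly supported $\varphi$. A cutoff and dominated convergence give the general case.

(b) Since $\mu$ is curl-free, $\mu=-\nabla k$ for a distribution $k$. A distribution whose gradient is a finite measure is a locally integrable function. Here $k$ is constant outside a ball, because $U$ is bounded and $d\ge2$. We take this constant to be zero. Integration by parts gives

$$g_f=\nabla\tilde f,\qquad\tilde f(x)=\int f(x+\delta u)k(u)\,du,\qquad M_{j+1}(v)=(j+1)\,v\int u_v^j\,k(u)\,du.$$

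So $\int k=1$, and the moments of $k$ of degrees $1,\dots,m-1$ vanish. As $m\ge\beta$, Taylor's theorem applied to $f$, $\nabla f$ and $\nabla^2f$ gives the three bounds. ∎

## 10 Conclusions

For mirror descent with a predetermined schedule, the $n^{-1/3}$ barrier on smooth convex functions is a property of the algorithm as soon as $d\ge2$. Under higher smoothness, the best estimator gains exactly one power of $\delta$ over the bias–variance analysis, and only conservative estimators can make this gain. On separable functions the barrier disappears, up to logarithms.

Some questions remain. For nonconservative estimators on $\mathcal F_2$, there is a gap between our $\Omega(n^{-1/3})$ and the $O(n^{-1/4})$ of Hu et al. Theorem 2 does not cover momentum, barrier regularizers, schedules that react to the observations, or perturbations whose shape changes over time. We also do not know whether Theorem 1 holds with a query complexity quadratic in $d$.

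## Appendix A: Proof of Lemma 2

(a) We use coupling by change of measure (Arnaudon et al., 2006). Run $Y$ from $x$. Run $Y'$ from $y$ with the same Brownian motion and, until the two meet, an additional drift of length $b$ directed toward $Y$.

Reflection in a convex set does not increase their distance. Also $\epsilon^{-1}\nabla^2\tilde f\succeq-(C_0/\tau)I$ for a constant $C_0$. Hence, before they meet,

$$d\|Y-Y'\|\le\big((C_0/\tau)\|Y-Y'\|-b\big)\,ds.$$

With $b=e^{C_0}\|x-y\|/\tau$ they meet by time $\tau$, so $Y'(\tau)$ has law $P_\tau(x,\cdot)$. By Girsanov's theorem and data processing, its relative entropy with respect to $P_\tau(y,\cdot)$ is at most $b^2\tau/(2\varsigma^2)\le C\|x-y\|^2/\delta^2$.

(b) The measure $\pi_0\propto e^{-f/T}$ on $\mathcal K$ is log-concave. For such a measure, the HWI inequality (Otto and Villani, 2000; Villani, 2009, Chapter 30) states that

$$\mathrm{Ent}_{\pi_0}(g^2)\le2W_2(g^2\pi_0,\pi_0)\,\|\nabla g\|_{L^2(\pi_0)}\qquad\text{when }\|g\|_{L^2(\pi_0)}=1.$$

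The Wasserstein distance is at most $2\sqrt d$. Since $|\tilde f-f|\le CT$, we also have $c\le d\pi/d\pi_0\le C$. The comparison $\mathrm{Ent}_\pi\le\sup(d\pi/d\pi_0)\,\mathrm{Ent}_{\pi_0}$ of Holley and Stroock (1987) then yields

$$\mathrm{Ent}_\pi(g^2)\le C\|g\|_2\sqrt{\mathcal E(g)},\qquad\mathcal E(g)=\frac{\varsigma^2}2\int\|\nabla g\|^2d\pi.$$

Here and below, norms are taken with respect to $\pi$.

We apply the differentiation argument of Gross (1975). Let $\varphi_s=P_se^\psi$, let $q=q(s)=2(1-2s)^{-2}$ for $0\le s<1/2$, and let $g=\varphi_s^{q/2}/\|\varphi_s^{q/2}\|_2$. Then

$$\frac d{ds}\log\|\varphi_s\|_q=\frac{q'\,\mathrm{Ent}_\pi(g^2)-4(q-1)\mathcal E(g)}{q^2}\le\frac{Cq'^2}{q^3}=8C.$$

The semigroup contracts every $L^q$ norm, so letting $s\uparrow1/2$ gives $\|\varphi_s\|_\infty\le C\|e^\psi\|_2$ for all $s\ge1/2$. This holds at every point of $\mathcal K$, because $\varphi_s$ is continuous.

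Finally, let $x^*$ minimize $f$ on $\mathcal K$. The map $x\mapsto(x+x^*)/2$ sends $\mathcal K$ into itself, has Jacobian $2^{-d}$, and at least halves $f-f^*$. Therefore

$$\|e^\psi\|_2^2\le C\,\frac{\int_{\mathcal K}e^{-(f-f^*)/(2T)}}{\int_{\mathcal K}e^{-(f-f^*)/T}}\le C2^d.\qquad∎$$

## References

- Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23.
- Altschuler, J. and Chewi, S. (2024). Shifted composition III: Local error framework for KL divergence. Preprint.
- Arnaudon, M., Thalmaier, A., and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.
- Bach, F. and Perchet, V. (2016). Highly-smooth zero-th order online optimization. *COLT*.
- Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. (2015). Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*.
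- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Hazan, E., Levy, K., and Shalev-Shwartz, S. (2016). On graduated optimization for stochastic non-convex problems. *ICML*.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Hu, X., Prashanth L.A., György, A., and Szepesvári, C. (2016). (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087.
- Krylov, N. and Safonov, M. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 44.
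- Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
- Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Polyak, B. and Tsybakov, A. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26.
- Rajaraman, N. and Han, Y. (2026). The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.
- Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.
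- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.
- Zhang, Y., Liang, P., and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.
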